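# Identifying Multiple Structural Biases from the Span of Causal Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounding and selection both create dependence that no causal edge explains, and they often occur together. For systems with exactly one latent variable, Nanavati, Vreeken and Kaltenpoth determined which observed mechanisms change when that variable shifts. We treat any number of confounders and selectors, with an unknown graph and unknown shift targets. In place of the set of affected variables, we use the linear span of the density ratios that a mechanism produces. Generically, these spans determine the ancestor relation, the maximal parent sets of the selectors other than single roots, and the distribution before selection given its roots. For arid graphs without redundant latent variables they determine the entire graph, including the type and neighbors of every latent variable. The result holds for nonparametric continuous mechanisms and for discrete variables with at least three values. In the discrete case, a number of contexts linear in the number of parameters suffices. With unknown targets, conditional independence and invariance tests cannot give this guarantee.

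## 1 Introduction

Two diseases may be associated in hospital records because they share an unrecorded cause, because both raise the chance of admission, or for both reasons. The first explanation is hidden confounding and the second is selection bias. They call for different corrections, so we would like to know which biases are present and where each one acts.

Nanavati, Vreeken and Kaltenpoth [1] approach this question with data from several contexts. Their main theorem assumes exactly one latent variable and two contexts in which only its mechanism differs. It also assumes an analytic parametric family in which each predicted change occurs for at least one parameter value. The observed mechanisms that change are then, generically, those of the children of a confounder or of the ancestors of a selector. Applying the theorem requires the observed graph. It does not separate the two biases when the children of the confounder form an ancestrally closed set, and it does not give the parents of the selector.

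In this paper we identify the latent structure when there are arbitrarily many latent variables of both kinds. Affected sets cannot do this. We give two graphs, with confounders and selectors exchanged, in which the outcomes of all independence and invariance tests have the same law (Proposition 4.5).

We therefore use the size and shape of the changes. When one mechanism shifts, every unchanged selection probability cancels from the ratio of the observed densities. The ratios from repeated shifts of that mechanism span a linear space. The linear equations satisfied by this space have unselected conditional distributions as their coefficients. We show that these coefficients can be recovered one variable at a time, without knowing which space belongs to which mechanism.

The resulting theorem (Theorem 4.2) needs no knowledge of the graph, the targets, or the number of latent variables. The shifts may be arbitrarily small, and the nondegeneracy conditions are proved rather than assumed. In return we ask more of the data than the two contexts in the theorem of [1]: every observed mechanism must shift several times, in varied directions. Proofs are given in Appendix A.

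## 2 Related Work

Conditional independence in a single distribution identifies a causal graph with latent and selection variables only up to Markov equivalence [2]. Several contexts add invariance constraints, which can be read from a graph augmented with context variables [3, 4]. Perry et al. [5] use sparse mechanism shifts to orient edges. Mameche et al. [6] use dependent shifts to detect confounding, and [1], the work closest to ours, extends this idea to selection.

Recent work treats both biases under interventions. Luo et al. [7] characterize interventional Markov equivalence under confounding and post-treatment selection. Hou et al. [8] identify a maximal ancestral graph from one intervention with known target per observed variable. These results concern graphs that summarize the latent variables. Carey et al. [9] determine which latent structures can be distinguished by some experiment that records and then sets every observed variable. We recover the individual latent variables from shifts whose targets and values are unknown.

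Bareinboim et al. [10] give graphical conditions for recovery from selection bias. Evans and Didelez [11] show that constraints on the unselected distribution can generically determine unknown selection weights. Our recovery step applies their principle to constraints across contexts.

We use several established tools. The factorization over districts and the elimination of variables are due to Tian and Pearl [12], and arid graphs to Shpitser et al. [13]. Evans [14] studies the directions generated by perturbing single mechanisms in order to compute the dimension of latent variable models. Our grouping of finitely many contexts is noiseless $\ell_0$ subspace clustering [15, 16].

## 3 Preliminaries

We first fix the causal model and then describe how contexts vary.

### 3.1 Problem Setting

As in [1], $\mathcal G^*$ is a DAG on $V=X\cup Z\cup S$, the observed variables, confounders and selectors. A confounder is a source with at least two children, all observed. A selector is a binary sink with a nonempty set of parents, all observed. A sample is retained when every selector equals 1.

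We identify $X_i$ with its index $i$. We write $\mathrm{pa}^*_i$ for its parents, $\mathrm{pa}_i$ for its observed parents, and $\mathrm{anc}_i$ for its observed proper ancestors. A *root* is an observed variable with $\mathrm{pa}_i=\emptyset$. For $W\subseteq X$, let $\mathrm{fa}(W)=W\cup\bigcup_{i\in W}\mathrm{pa}_i$.

A parameter $\theta\in\Theta=\prod_{v\in V}\Theta_v$ lists one mechanism per variable. These are positive densities $p_i(x_i\mid \mathrm{pa}^*_i)$, positive confounder densities with product $p(z)$, and retention probabilities $w_\ell(x_{\mathrm{pa}(S_\ell)})\in(0,1)$. The distributions before and after selection are

$$Q(x)=\sum_z p(z)\prod_i p_i(x_i\mid \mathrm{pa}^*_i),\qquad P(x)\propto Q(x)\prod_\ell w_\ell(x).$$

We work in two settings.

- **(D)** Each $X_i$ takes values in $\{0,\dots,n_i-1\}$ with $n_i\ge3$. Each confounder has an unknown finite number of states, at least two. *Generic* means outside a Lebesgue-null subset of $\Theta$.
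- **(C)** Observed variables and confounders take values in $[0,1]$. Mechanisms are continuous and otherwise unrestricted. Sums are read as integrals, and spans and images of spaces are closed in $L^2$. *Generic* means outside a meagre subset of $\Theta$ in the supremum norm.

Join two members of $W\subseteq X$ if they share a confounder. The connected components are the *districts* of $W$. A set is *connected* if it is its own only district. The graph is *arid* [13] if there is no connected set of two or more variables in which all members but one have a child in the set. For example, a graph is arid if no confounder is a parent of both a variable and one of its ancestors.

**Problem Statement.** *From the observed distributions of a collection of contexts alone, recover the latent variables of $\mathcal G^*$, their types and their neighbors, together with the edges among the observed variables.*

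### 3.2 Mechanism Shifts and Their Spans

Each context $c$ departs from a baseline parameter $\theta$ on an unknown target set $T_c$. We reserve $P$ and $Q$ for the baseline and write $P^c$ for the observed distribution in context $c$.

**Assumption 1 (Diffuse Shifts).** The mechanisms that can shift form a set $V'$ with $X\subseteq V'\subseteq V$. For each context $c$ and each $v\in T_c\subseteq V'$, the mechanism of $v$ is replaced by an independent draw from an unknown law $\nu_v$ on $\Theta_v$. In (D), $\nu_v$ has a density. In (C), it gives mass zero to every closed affine subspace that does not contain $\Theta_v$.

The law $\nu_v$ may be concentrated in an arbitrarily small neighborhood of the baseline mechanism.

**Definition 3.1 (Shift Space).** The *shift space* $L_v$ is the span of all ratios $P'/P$, where $P'$ is the observed distribution after replacing only the mechanism of $v$. We write $\mathcal L=\{L_v:v\in V'\}$, a set without labels or multiplicities.

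The *scope* of a space of functions is the set of variables on which some member depends. The space is *full* if it contains every function of its scope. The shift space of a selector is always full, but so may be that of a confounder or an observed variable.

## 4 Theory

We first show what the shift spaces determine. We then show how to obtain them from contexts, and finally discuss the limits of identification.

### 4.1 Structural Biases from Shift Spaces

The idea is already visible with two variables.

**Example 4.1.** Let $X_1$ and $X_2$ be nonadjacent and share a confounder, a selector, or both. A shift of either latent variable generically changes both marginals, so the affected set does not reveal the type.

Now shift the mechanism of $X_2$. The unselected marginal of $X_1$ is unchanged and the retention probability cancels. Hence $h=P'/P$ is proportional to $Q'(x_2\mid x_1)/Q(x_2\mid x_1)$, and

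$$\sum_{x_2}Q(x_2\mid x_1)\,h(x_1,x_2)\quad\text{does not depend on }x_1.$$

Without a confounder, $h$ depends only on $x_2$. With one, we will see that $Q(x_2\mid x_1)$ is generically the only positive conditional density satisfying these equations for all such $h$. Dividing $P$ by it leaves a multiple of $Q(x_1)w(x_1,x_2)$, which shows whether a selector is present as well.

In a general graph we must also decide which spaces give valid equations, and in which order to solve them. Both can be decided from $\mathcal L$.

**Theorem 4.2 (Identification of Confounding and Selection).** *Let $\mathcal G^*$ have any number of confounders and selectors, in setting (D) or (C). For generic $\theta$, Algorithm 1, given only $P$ and $\mathcal L$, returns:*

**(a)** *sets $\widehat{\mathrm{pa}}_j$ with $\mathrm{pa}_j\subseteq\widehat{\mathrm{pa}}_j\subseteq\mathrm{anc}_j$, and hence the ancestor relation on $X$;*

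**(b)** *the unselected distribution $Q$ conditional on the roots;*

**(c)** *the inclusion-maximal parent sets of selectors, except those consisting of a single root.*

*Suppose further that no selector's parent set is a single root or is contained in that of another selector. Then it also returns:*

**(d)** *the districts of $X$, provided that no selector's parent set is an ancestrally closed district with exactly one root;*

**(e)** *the entire graph $\mathcal G^*$ up to the names of the latent variables, provided that $\mathcal G^*$ is arid, $Z\subseteq V'$, and no two latent variables have the same set of neighbors.*

Parts (a)–(d) hold even if no latent mechanism ever shifts. For the graphs studied in [1] we obtain a complete answer.

**Corollary 4.3 (One Latent Variable).** *Let $|Z\cup S|=1$, and exclude a selector whose only parent is a root. For generic $\theta$, the pair $(P,\mathcal L)$ determines the type of the latent variable, its neighbors, and its observed ancestors. This includes confounders whose children form an ancestrally closed set.*

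In the excluded case the retention probability can be absorbed into the mechanism of the root, so the data are those of an unbiased system.

### 4.2 Shift Spaces from Unlabeled Contexts

The input of Theorem 4.2 can be obtained without knowing any target.

**Proposition 4.4 (Recovery of Shift Spaces).** *Under Assumption 1 and for generic $\theta$, each of the following determines $(P,\mathcal L)$.*

**(i)** *In (D), almost surely: the baseline $P$ and finitely many distributions $P^c$ with one unknown target each, where each $v\in V'$ is the target at least $\dim\Theta_v+1$ times.*

**(ii)** *In (D): the law of $P^c$ for a random context that targets each $v\in V'$ independently, with unknown probability $\pi_v\in(0,1)$.*

**(iii)** *In (C): the baseline $P$ and the law of $P^c$ for a random context with one target, which equals $v\in V'$ with unknown probability $\pi_v>0$.*

By (i), a design with $\dim\Theta+|V|+1$ contexts suffices. Part (ii) allows any number of simultaneous shifts. It keeps the independence of shifts assumed in [1] and needs no sparsity.

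### 4.3 Limits of Identification

With several latent variables, the affected sets of [1] are described by d-separation from a context indicator. The next result shows that this description is too coarse, even if all conditional distributions are tested.

**Proposition 4.5 (Invariance Tests Cannot Determine the Type).** *Take four observed variables with no edges among them, in setting (D). Let $\mathcal G_1$ have confounders on $\{1,2\},\{3,4\}$ and selectors on $\{2,3\},\{4,1\}$. Let $\mathcal G_2$ exchange the two types.*

*There are arbitrarily small shift probabilities in design (ii) for which, generically, the truth values of all conditional independences within contexts and all equalities of conditional distributions between contexts have the same joint law under $\mathcal G_1$ and $\mathcal G_2$. Theorem 4.2(e) identifies both graphs.*

Shift spaces have limits too. Neither aridity in (e) nor the proviso in (d) can simply be deleted.

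**Proposition 4.6 (Indistinguishable Shift Spaces).** *Let the observed variables be ternary, let the only confounder have 27 states, and let $V'=V$. No procedure with input $(P,\mathcal L)$ generically distinguishes the two graphs in either of the following pairs.*

1. *The graph $X_0\to X_1\to X_2$ with a confounder on $\{1,2\}$, without and with the edge $X_0\to X_2$.*
2. *The graph $X_2\leftarrow X_1\to X_3$ with selectors on $\{1,2\}$ and $\{1,3\}$, and a confounder on either $\{1,2\}$ or $\{1,3\}$.*

## 5 The ShiftSpan Algorithm

The algorithm rests on a test that generalizes Example 4.1. A *kernel for $X_i$* is a positive function $k(x)$, continuous in (C), with $\sum_{x_i}k(x)=1$. It *flattens* a space $L$ if $\sum_{x_i}kh$ is a constant function for every $h\in L$.

**Definition 5.1 (Exposure).** A space $L$ *exposes $X_i$ with kernel $k$* if $k$ is a kernel for $X_i$ that flattens $L$, and the scope of $L$ contains a variable other than $X_i$. In (D) we also require

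$$s\ge2\quad\text{and}\quad\dim L>(n_i-1)s,$$

where $s$ is the dimension of the restriction of $L$ to $\{x_i=0\}$.

The dimension condition prevents a confounder with few states from passing the test by accident.

We say that a function $\psi$ has an *interaction* on a nonempty set $U$ if $\sum_{B\subseteq U}(-1)^{|B|}\psi(x'_B,x_{X\setminus B})\neq0$ for some $x,x'$.

**Algorithm 1: ShiftSpan$(P,\mathcal L)$.** Let $\mathcal N$ be the set of members of $\mathcal L$ that are not full.

> **Subroutine Reduce$(J)$.** Set $K=1$ and make a working copy $\tilde L$ of each $L\in\mathcal N$. While some copy exposes some $X_i$ with $i\notin J$, choose one such copy and its kernel $k$. Replace every copy having the same scope as the chosen one by its image under $h\mapsto\sum_{x_i}kh$, and multiply $K$ by $k$.
>
> 1. For each $j$, run Reduce$(\{j\})$. Put $j$ into the set $t(L)$ if it lies in the final scope of $\tilde L$. Let $\widehat{\mathrm{pa}}_j$ be the union of the final scopes that contain $j$, with $j$ deleted.
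> 2. Run Reduce$(\emptyset)$ and keep $K$. Return $K$, normalized over the non-roots, as the distribution in (b).
> 3. Let $\mathcal S$ consist of the maximal sets, other than single roots, on which $\log(P/K)$ has an interaction. Return these as the selector parent sets.
> 4. Let $\mathcal U$ consist of the scopes of the full members of $\mathcal L$, omitting those in $\mathcal S$.
> 5. Group $\mathcal N$ by scope and form the union of the sets $t(L)$ in each group. Return the maximal sets among these unions and the members of $\mathcal U$ as the districts.
> 6. Return the sets of size at least two in $\mathcal U\cup\{t(L):L\in\mathcal N\}$ as the confounder child sets.

**Removing selection.** Discarding the full spaces discards all selectors, possibly along with some other mechanisms. The remaining spaces still suffice: each pass through the loop recovers one factor of $Q$.

**Assigning types.** A full space may belong to either kind of latent variable. The baseline settles the question, because a selector leaves an interaction in $\log(P/K)$ and a confounder does not.

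## 6 Discussion & Conclusion

The spans of mechanism shifts separate confounding from selection with any number of latent variables of both kinds. They give the unselected distribution conditional on the roots in every graph, and the whole graph under the conditions of Theorem 4.2(e). With unknown targets, this is more than independence and invariance tests can provide.

**Limitations.** Our hypotheses are not uniformly weaker than those of [1]. We need diffuse shifts of every observed mechanism, which excludes shifts of an intercept alone. We do not cover binary observed variables or selectors with latent parents. In setting (C) we treat only one target per context. All statements concern exact distributions, and parts (ii) and (iii) of Proposition 4.4 concern the limit of infinitely many contexts. We give no finite-sample bounds, running-time bounds or experiments.

## Appendix A: Proofs

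For $W\subseteq X$, define

$$Q_W(x)=\sum_z p(z)\prod_{i\in W}p_i(x_i\mid\mathrm{pa}^*_i).$$

The following facts are immediate from this formula (see [12]). The function $Q_W$ is the product of the $Q_D$ over the districts $D$ of $W$. Each $Q_D$ depends only on $x_{\mathrm{fa}(D)}$ and satisfies $\sum_{x_D}Q_D=1$. If $i\in D$ has no child in $D$, then

$$\sum_{x_i}Q_D=Q_{D\setminus i}.\tag{1}$$

Distinct districts of $W$ have distinct sets $\mathrm{fa}(D)$, because the last member of $\mathrm{fa}(D)$ in a topological order lies in $D$.

For $v\in X\cup Z$, let $L_v^W$ be the span of the ratios $Q'_W/Q_W$ over all replacements of the mechanism of $v$. Then $L_v^X=L_v$. By taking limits, we may also use replacements that have zeros or are bounded and piecewise continuous.

We say that $v$ *acts on* $D$ if $v\in D$ or $v$ is a confounder with a child in $D$. It acts on at most one district $D$ of $W$, and in that case $L_v^W=L_v^D$. If it acts on none, $L_v^W$ consists of the constants.

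When a connected set $D$ and a variable $i\in D$ are fixed, we write $x=(x_i,y)$ and $F=Q_{D\setminus i}$. For an event $B$ concerning the confounders, $F_B$ is the sum defining $F$ restricted to $z\in B$.

We need one more space for a confounder $v$ acting on $D$. Let $\eta$ range over tuples of mechanisms for the children of $v$ in $D$ that do not use $v$. Let $\Phi(\eta)$ be the function $Q_D$ obtained with these mechanisms, and put

$$H_v^D=\mathrm{span}_\eta\ \Phi(\eta)/Q_D.$$

Freezing $v$ at a value $u$ in the baseline mechanisms gives such a tuple $\eta_u$, and $Q_D$ is a mixture of the functions $\Phi(\eta_u)$. Therefore

$$L_v^D=\mathrm{span}_u\ \Phi(\eta_u)/Q_D\subseteq H_v^D,\qquad L_j^D\subseteq H_v^D\ \text{ for every child }j\in D\text{ of }v.\tag{2}$$

If $j$ is the only child of $v$ in $D$, then $H_v^D=L_j^D$.

### Generic Properties

**Lemma A.1.** *For generic $\theta$, the following hold for every connected set $D$.*

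**(G1)** *If $v$ acts on $D$, the scope of $L_v^D$ is $\mathrm{fa}(D)$.*

**(G2)** *Suppose $i\in D$ has a child in $D$. There are values $a,b$ of $X_i$ and an event $B$ concerning one confounder of $X_i$ such that $1$, $\rho(a,\cdot)$ and $\rho(b,\cdot)$ are linearly independent, where $\rho=F_B/F$.*

**(G3)** *Let $v$ be a confounder acting on $D$. In (C), $L_v^D=H_v^D$. In (D), if $v$ has $m$ states, then $\dim(L_v^D|_\Omega)=\min\{m,\dim(H_v^D|_\Omega)\}$ for every set $\Omega$ of values of $x$.*

**(G4)** *In (D), for each $i\in D$, either $\dim(L_i^D|_{x_i=0})\ge3$ or $\dim L_i^D\le2n_i-1$.*

*Proof.* There are finitely many claims, so we may treat each separately.

Several follow from the nonvanishing of a polynomial in finitely many values of $Q_D$, $Q'_D$, $F$ and $F_B$, with the replacement held fixed. Such an expression is continuous on the convex set $\Theta$ and polynomial along segments. One parameter at which it is nonzero, a *witness*, shows that it is nonzero almost everywhere in (D) and on a dense open set in (C). In (D) the witness may lie on the boundary of $\Theta$.

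A discrete witness also serves for (C). Cut $[0,1]$ into equal cells, read the witness as step densities, and evaluate at cell midpoints. This rescales the functions above by constants, which does not affect the homogeneous expressions used below. Off the cell boundaries, step densities are bounded pointwise limits of positive continuous mechanisms. Dominated convergence then gives a witness in $\Theta$.

**(G1).** We use Meek's theorem [17]: for any DAG with finite state spaces of size at least two, almost every choice of conditional probability tables is faithful.

Keep the edges into $D$, make all other observed variables sources, delete the selectors, and add a binary source $C$ with child $v$. The laws of $X$ given $C=1$ and $C=0$ have ratio $Q'_D/Q_D$.

Let $j\in\mathrm{fa}(D)$. Take a path from $v$ that alternates between confounders and members of $D$. Let it end at $j$ if $j\in D$. Otherwise let it end at a child of $j$ and append $j$. After prefixing $C\to v$, every interior observed vertex is a collider. The path therefore d-connects $C$ and $X_j$ given the other observed variables.

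For faithful parameters, $Q'_D/Q_D$ thus depends on $x_j$. This gives a witness for $Q'_D(x)Q_D(x')\ne Q'_D(x')Q_D(x)$, where $x$ and $x'$ differ only at $j$.

**(G2).** Let $j\in D$ be a child of $i$. Choose a path with distinct vertices

$$i=i_0\leftarrow Z_1\to i_1\leftarrow\cdots\leftarrow Z_r\to i_r=j,\qquad i_t\in D.$$

Make $Z_1,\dots,Z_r$ uniform on $\{0,1\}$. Put $X_{i_t}=\mathbf 1\{Z_t\ne Z_{t+1}\}$ for $0<t<r$, and set the members of $D$ off the path to 0. Given $X_i=a\in\{0,1\}$, let $X_j=a$ if $Z_r=0$, and let $X_j$ be uniform on $\{0,1,2\}\setminus\{a\}$ if $Z_r=1$.

Take $B=\{Z_1=0\}$. Consider the three points $y$ with $x_j\in\{0,1,2\}$ and all other coordinates 0. Only terms with $z_1=\dots=z_r$ contribute there. Hence $F(a,y)>0$ and $\rho(a,y)=\mathbf 1\{x_j=a\}$ for $a=0,1$. The determinant of $1,\rho(0,\cdot),\rho(1,\cdot)$ at these points is nonzero. Clearing denominators gives the required polynomial.

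**(G3) in (D).** The tuples $\eta_1,\dots,\eta_m$ are disjoint blocks of coordinates of $\theta$, and the polynomial map $\Phi$ depends only on the other coordinates. Suppose the first $t$ functions $\Phi(\eta_u)|_\Omega$ do not span all the functions $\Phi(\eta)|_\Omega$. The tuples $\eta$ for which $\Phi(\eta)|_\Omega$ lies in their span then form a proper algebraic subset. So almost every $\eta_{t+1}$ increases the dimension. Induction and Fubini's theorem prove the claim.

**(G3) in (C).** Fix a tuple $\eta$ and an integer $n\ge1$. Let $O_{\eta,n}$ be the set of parameters for which $\Phi(\eta)$ has $L^2$-distance less than $1/n$ from $\mathrm{span}_u\Phi(\eta_u)$. This set is open.

To see that it is dense, replace the curve $u\mapsto\eta_u$ by

$$\tilde\eta_u=\begin{cases}\eta_0+(\varepsilon-u)(\eta-\eta_0),&0\le u\le\varepsilon,\\ \eta_{2(u-\varepsilon)},&\varepsilon\le u\le2\varepsilon,\\ \eta_u,&2\varepsilon\le u\le1.\end{cases}$$

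This defines positive continuous mechanisms that converge uniformly to the original ones as $\varepsilon\to0$. The map $\Phi$ is unchanged. It is polynomial on the segment from $\eta_0$ to $\eta$, so the span of its values on an initial piece contains $\Phi(\eta)$. The new parameter therefore lies in $O_{\eta,n}$. Intersecting over all $n$ and a countable dense set of tuples $\eta$ proves the claim.

**(G4).** Suppose $i$ has an observed parent $l$. The replacements $X_i=\mathbf 1\{X_l\ne t\}$ for $t=0,1,2$ give functions with disjoint nonempty supports on $\{x_i=0\}$, so the first alternative holds.

Otherwise let $\zeta$ be the vector of confounders of $X_i$ that have another child in $D$. Averaging a replacement over the remaining confounders gives

$$Q'_D(x)=\sum_b g(x_i\mid b)\,F_{\{\zeta=b\}}(x),$$

where $g$ is an arbitrary conditional distribution. If $\zeta$ has at most two states, these $g$ span a space of dimension at most $2n_i-1$, which is the second alternative.

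If $\zeta$ has at least three states, make the other members of $D$ deterministic functions of $\zeta$ with at least three joint values. To do so, let one child copy three states of a confounder, or two children copy two binary confounders, or a common child record their sum. Then three of the functions $F_{\{\zeta=b\}}(0,\cdot)$ have disjoint nonempty supports. Each is the restriction of $Q'_D$ for the replacement $X_i=\mathbf 1\{\zeta\ne b\}$. This is a witness for a nonzero $3\times3$ minor, and so for the first alternative. ∎

From now on $\theta$ satisfies Lemma A.1.

### Correctness of the Exposure Test

Let $i\in W$ lie in the district $D$ of $W$. We call $i$ *removable from $W$* if it has no child in $D$ and $\mathrm{fa}(D)\ne\{i\}$.

**Lemma A.2.** *Let $W\subseteq X$, $i\in X$ and $v\in X\cup Z$.*

1. *If $i$ is removable from $W$, then $L_i^W$ exposes $X_i$.*
2. *If $L_v^W$ exposes $X_i$ with kernel $k$, then $i$ is removable from $W$, $v$ acts on the district of $i$ in $W$, and $k=Q_W/Q_{W\setminus i}$.*

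*Proof.* **Part 1.** By (1), $q=Q_D/F=Q_W/Q_{W\setminus i}$ is a kernel for $X_i$. For a function $\gamma$ of $\mathrm{pa}_i^*$, continuous in (C), put

$$\bar\gamma(y)=\frac1{F(y)}\sum_z\gamma(\mathrm{pa}^*_i)\,p(z)\prod_{j\in D\setminus i}p_j(x_j\mid\mathrm{pa}^*_j).$$

Let $\Gamma$ be the space of all such $\bar\gamma$. It contains the constants. A replacement $g$ has a ratio $h$ satisfying $(qh)(a,\cdot)=\overline{g(a\mid\cdot)}$. Summing over $a$ gives 1, so $q$ flattens $L_i^D$.

If $\Gamma$ contained only constants, then $q$ and every $h$ would depend only on $x_i$. This contradicts (G1) and $\mathrm{fa}(D)\neq\{i\}$. So $\Gamma$ contains a nonconstant function.

Let $e(x_i)$ have sum zero, and be continuous in (C). For small $\varepsilon$, the function $p_i+\varepsilon e\gamma$ is a mechanism. Hence

$$e(x_i)\,\bar\gamma(y)\in qL_i^D.\tag{3}$$

In (D), every difference $g-p_i$ is a sum of such products $e\gamma$. Therefore

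$$qL_i^D=\mathbb Rq\ \oplus\ \Big(\{e:\textstyle\sum_a e(a)=0\}\otimes\Gamma\Big).\tag{4}$$

The restriction of this space to $\{x_i=0\}$ is $\Gamma$. Thus $s=\dim\Gamma\ge2$ and $\dim L_i^D=(n_i-1)s+1$. The scope condition follows from (G1).

**Part 2.** The space $L=L_v^W$ has nonempty scope, so $v$ acts on a district $D$ of $W$.

*Step 1: $k$ does not flatten $L_j^D$ for any $j\in D\setminus\{i\}$.* Replace the mechanism of $X_j$ by a density $g(x_j)$ that vanishes on a set of positive measure. The ratio is $h=g(x_j)Q_{D\setminus j}/Q_D$. Then $\sum_{x_i}kh$ is zero where $g$ is zero and positive elsewhere, so it is not constant.

*Step 2: $i\in D$ and $k$ flattens $L_i^D$.* For observed $v$, this follows from Step 1. For a confounder $v$, it suffices to show that $k$ flattens $H=H_v^D$. Indeed, (2) and Step 1 then force $i$ to be the only child of $v$ in $D$, and $L_i^D\subseteq H$.

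In (C), $L=H$ by (G3). In (D), let $v$ have $m$ states. Then $m\ge\dim L>(n_i-1)s>s$, so (G3) gives $s=\dim(H|_{x_i=0})$. There are two cases.

- Suppose $s\ge3$. Then $m\ge3n_i-2\ge2n_i$. For any two values $y,y'$ of the remaining coordinates, (G3) shows that $L$ and $H$ have the same restriction to the $2n_i$ points $(a,y)$ and $(a,y')$. Equality of $\sum_{x_i}kh$ at $y$ and $y'$ depends only on this restriction. Hence $k$ flattens $H$.
- Suppose $s=2$. Then $v$ has no child $j\ne i$ in $D$, since setting $X_j$ to $0$, $1$ and $2$ would give three independent members of $H|_{x_i=0}$. So $H=L_i^D$. By (G4), $\dim H\le2n_i-1\le\dim L$, and therefore $H=L$.

*Step 3: $i$ is removable.* Replace the mechanism of $X_i$ by a density $g(x_i)$. By Step 2, $\sum_a g(a)\,(kF/Q_D)(a,y)$ is constant in $y$. Since $g$ is arbitrary,

$$kF/Q_D=\lambda(x_i)\tag{5}$$

for some positive function $\lambda$.

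Suppose that $i$ has a child in $D$, and take $B,a,b$ from (G2). Draw $X_i$ from a density $g_0$ on $B$ and from a density $g_1$ off $B$. By (5), flattening says that

$$\sum_{x_i}\lambda(x_i)\big[g_0(x_i)\rho(x_i,y)+g_1(x_i)(1-\rho(x_i,y))\big]$$

is constant in $y$. Let $g_0$ and $g_1$ concentrate at $a$ and $b$. Then $\lambda(a)\rho(a,\cdot)-\lambda(b)\rho(b,\cdot)$ is constant, which contradicts (G2). So $i$ has no child in $D$. The scope condition in Definition 5.1 gives $\mathrm{fa}(D)\ne\{i\}$.

*Step 4: $k=q$.* Equation (5) now reads $k=\lambda(x_i)q$. Apply flattening to (3) with a nonconstant $\bar\gamma$. This gives $\sum_a\lambda(a)e(a)=0$ for every $e$ with sum zero. Thus $\lambda$ is constant, and it equals 1 because $k$ and $q$ are both kernels. ∎

### Correctness of the Reduction

Call $W$ *reachable* if it arises from $X$ by successively deleting removable variables.

**Lemma A.3.**

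1. *At every stage of Reduce$(J)$, the variables not yet eliminated form a reachable set $W$. The copy of each $L_v\in\mathcal N$ equals $L_v^W$, and $K=Q/Q_W$.*
2. *Let $v\in X\cup Z$ act on the district $D$ of $X$, and let $L_v$ be full. Then $\mathrm{fa}(D)=D$. For every reachable $W$, the space $L_v^W$ consists of all functions of $x_{D\cap W}$.*
3. *Reduce$(J)$ stops exactly when no variable outside $J$ is removable.*

*Proof.* **Part 1.** We use induction. By Lemma A.2, a pass through the loop picks a removable $i$, with district $D$ in $W$, and the kernel $k=Q_D/Q_{D\setminus i}$. By (G1), the chosen copy has scope $\mathrm{fa}(D)$. The copies with this scope are exactly those whose mechanisms act on $D$. For such a mechanism, (1) gives

$$\sum_{x_i}k\,\frac{Q'_D}{Q_D}=\frac{Q'_{D\setminus i}}{Q_{D\setminus i}}=\frac{Q'_{W\setminus i}}{Q_{W\setminus i}}.\tag{6}$$

For every other mechanism, $L_v^{W\setminus i}=L_v^W$. Finally, $Kk=Q/Q_{W\setminus i}$.

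**Part 2.** Suppose $v$ acts on a connected set $E$. Then $\sum_{x_E}Q_Eh$ is constant for every $h\in L_v^E$. So $L_v^E$ contains no nonconstant function of a single variable outside $E$. If $L_v^E$ is full, (G1) therefore gives $\mathrm{fa}(E)=E$. Taking $E=D$ proves the claim for $W=X$.

Assume the claim for $W$ and delete a removable $i$. If $D\cap W$ is empty, $v$ acts on no district and nothing changes. Otherwise the preceding paragraph shows that $D\cap W$ is the district of $W$ on which $v$ acts. If $i\notin D\cap W$, the space is again unchanged. If $i\in D\cap W$, then (6) applies with a kernel depending only on $x_{D\cap W}$. The image consists of all functions of $x_{(D\cap W)\setminus i}$.

**Part 3.** By Lemma A.2, only removable variables are exposed. Conversely, let $i$ be removable, so that $L_i^W$ exposes $X_i$. This space is not full, since no kernel for $X_i$ flattens a nonconstant function of another variable. By Part 2, $L_i$ is not full either. As $X\subseteq V'$, we have $L_i\in\mathcal N$, so $L_i^W$ is among the copies. ∎

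### Proof of Theorem 4.2

**(a)** Let $W_j$ be the final set in Reduce$(\{j\})$, and let $D_j$ be its district containing $j$. By Lemma A.3, no variable other than $j$ is removable from $W_j$.

The last member of a district in a topological order has no child in that district. Hence every district of $W_j$ other than $D_j$ is a single root. Also, every $i\in D_j\setminus\{j\}$ has a child in $D_j$. By acyclicity, all these $i$ are ancestors of $j$.

It follows that $j$ lies in $\mathrm{fa}(D)$ for no district $D\neq D_j$ of $W_j$. By (G1),

$$j\in\mathrm{scope}(L_v^{W_j})\iff v\text{ acts on }D_j,\tag{7}$$

and in that case the scope is $\mathrm{fa}(D_j)$.

If $\mathrm{fa}(D_j)\ne\{j\}$, then $j$ is removable from $W_j$, so $L_j\in\mathcal N$ by the proof of Lemma A.3(3). In all cases, therefore, $\widehat{\mathrm{pa}}_j=\mathrm{fa}(D_j)\setminus\{j\}$. This set lies between $\mathrm{pa}_j$ and $\mathrm{anc}_j$.

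**(b)** Let $W$ be the final set in Reduce$(\emptyset)$. All its districts are single roots, so

$$Q(x)=K(x)\prod_{i\in W}Q_{\{i\}}(x_i).$$

The product cancels on conditioning on the roots.

**(c)** By the last display,

$$\log(P/K)=\sum_\ell\log w_\ell+\sum_{i\in W}\log Q_{\{i\}}(x_i)+\text{const}.$$

Let $U$ be nonempty and not a single root. The alternating sum defining an interaction on $U$ annihilates every term that omits a variable of $U$. So there is no interaction unless $U\subseteq\mathrm{pa}(S_\ell)$ for some $\ell$.

Suppose there is such an $\ell$, and fix $x,x'$ that differ in every coordinate. After exponentiating, the vanishing of the alternating sum is a polynomial equation in finitely many values of the retention probabilities. It fails when the other retention probabilities are constant and $w_\ell$ takes one value at a single corner and another at all remaining corners. Thus the interaction is generically present. Taking maximal sets proves (c).

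**(d)** Under the additional hypothesis, $\mathcal S$ lists the parent set of every selector. Each member of $\mathcal U$ is therefore the scope of a full $L_v$ with $v\in X\cup Z$. By Lemma A.3(2), it is a district of $X$.

By (G1), a group in Step 5 consists of the spaces in $\mathcal N$ whose mechanisms act on one district $D$ of $X$. By (7), each $t(L)$ in this group is contained in $D$, and $i\in t(L_i)$ whenever $L_i\in\mathcal N$. So every set considered in Step 5 lies within one district. It remains to show that each district $D$ occurs.

If no $L_i$ with $i\in D$ is full, the union for its group equals $D$. Otherwise let $L_i$ be full for some $i\in D$. By Lemma A.3(2), $D$ is ancestrally closed, and each $j\in D$ lies in the scope of $L_i^{W_j}$. By (7), $i\in D_j$, so $i$ equals $j$ or is an ancestor of $j$. Thus $i$ is the only root of $D$. The proviso gives $D\notin\mathcal S$, and hence $D\in\mathcal U$.

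**(e)** Aridity forces $D_j=\{j\}$ for every $j$, so $\widehat{\mathrm{pa}}_j=\mathrm{pa}_j$. The selectors are given by $\mathcal S$.

Let $v\in X\cup Z$. If $L_v\in\mathcal N$, then (7) shows that $t(L_v)$ is $\{v\}$ for an observed variable and the child set of $v$ for a confounder.

If $L_v$ is full with scope $D$, then Lemma A.3(2) and (7) show that $v$ acts on $\{j\}$ for every $j\in D$. So again $D$ is $\{v\}$ or the child set of $v$. In the latter case $D\notin\mathcal S$, because latent variables have distinct neighbor sets. Hence $D\in\mathcal U$.

Step 6 therefore returns exactly the child sets of the confounders. These sets are distinct, so each corresponds to one confounder. ∎

### Proof of Corollary 4.3

For a confounder, part (c) returns no selector. Part (d) returns its children as the only district with more than one member, and it has no ancestors. For a selector, part (c) returns its parents and part (a) gives their ancestors. ∎

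### Proof of Proposition 4.4

We use two observations.

- **Zero–one property.** Let $M$ be a closed linear space of functions. The ratio produced by a draw from $\nu_v$ lies in $M$ with probability 1 if $L_v\subseteq M$, and with probability 0 otherwise. This follows from Assumption 1, because the ratio is, up to normalization, a bounded linear function of the new mechanism.
- **Inversion.** A finitely supported function $\alpha$ on a partially ordered set is determined by the sums $\sum_{L\le M}\alpha(L)$. Indeed, two different such functions have different sums at a minimal element where they differ.

Every $L_v$ strictly contains the constants, by (G1) and because each selector has a parent.

**(i)** Work modulo constants, so that $1\le\dim L_v\le\dim\Theta_v$. By the zero–one property and independence, the following holds almost surely: whenever one ratio lies in the span of some others, that span contains the entire shift space of its target.

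Repeat the following step until no contexts remain. Choose a smallest linearly dependent set of remaining ratios, output its span $M$, and delete all contexts whose ratios lie in $M$.

Assume inductively that the remaining contexts are exactly those whose shift spaces have not been output. Let $r$ be the least dimension among these spaces. Some $r+1$ remaining ratios are dependent, so $\dim M\le r$. Each member of the chosen set lies in the span of the others. Thus $M$ contains a remaining shift space, and equals it by dimension. For the same reason, every remaining context whose ratio lies in $M$ has shift space $M$. This continues the induction, and the output is $\mathcal L$.

**(ii)** For $T\subseteq V'$, let $\phi_T$ map the mechanisms in $T$ to the observed distribution, with the others held at baseline. Let $Y_T$ be the complex Zariski closure of its image.

A nonzero rational function vanishes only on a null set. Hence, for every algebraic set $Y$,

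$$\Pr(P^c\in Y)=\Pr(Y_{T_c}\subseteq Y).$$

By inversion, the law of $P^c$ determines the law of $Y_{T_c}$. Its smallest value is $Y_\emptyset=\{P\}$.

We now use generic smoothness [18, Lemma III.10.5]. It implies that, outside a proper algebraic subset of its domain, the differential of a complex rational map is onto the Zariski tangent space of the closure of its image. Apply this to $\phi_T$ for each fixed choice of the mechanisms outside $T$. The exceptional parameters form a Borel set, being described by countably many rank conditions. By Fubini's theorem, for generic $\theta$ and every $T$, the differential of $\phi_T$ at the baseline is onto the tangent space of $Y_T$ at $P$.

Divide the real vectors of this tangent space by $P$ and adjoin the constants. Since the unnormalized density is linear in each mechanism, the result is

$$\Lambda_T=\mathbb R+\sum_{v\in T}L_v.$$

So the law of $\Lambda_{T_c}$ is determined. For every space $M$ containing the constants, independence gives

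$$\log\frac{\Pr(\Lambda_{T_c}\subseteq M)}{\Pr(\Lambda_{T_c}=\mathbb R)}=\sum_{v\in V':\,L_v\subseteq M}-\log(1-\pi_v).$$

All summands are positive, so a second inversion yields $\mathcal L$.

**(iii)** By the zero–one property, $\Pr(P^c/P\in M)=\sum_{v\in V':\,L_v\subseteq M}\pi_v$ for every closed space $M$. Inversion yields $\mathcal L$. ∎

### Proof of Proposition 4.5

Two distinct contexts differ on $T=T_c\cup T_{c'}$. Together they form a Bayesian network on $\mathcal G^*$ with an added binary source $C$ whose children are $T$. For disjoint $I,J\subseteq X$, the equality $P^c(x_I\mid x_J)=P^{c'}(x_I\mid x_J)$ says that $C$ and $X_I$ are independent given $X_J$ and $S=\mathbf 1$.

This holds whenever $X_J\cup S$ d-separates $C$ from $X_I$. Otherwise Meek's theorem gives parameters with dependence at some value of $S$. Exchanging $w_\ell$ and $1-w_\ell$ where necessary turns that value into $\mathbf 1$. The equality is a polynomial condition, so it then fails for almost all parameters. The same argument applies to independences within one context. By Fubini's theorem, for generic $\theta$ all the truth values almost surely agree with d-separation.

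In both graphs every observed variable and confounder is an ancestor of a selector. So d-separation given $X_J\cup S$ is separation in the moral graph. Delete the selectors from the moral graph, and remove each confounder after joining its neighbors.

In both cases, what remains on $X$ is the cycle $1,2,3,4$. Call an edge of the cycle *hit* if its selector is targeted or, for a confounded edge, if its confounder or either endpoint is targeted. The vertex $C$ is joined exactly to the endpoints of the edges hit in $c$ or $c'$. Thus all truth values are the same function of the hit edges in both graphs.

Give each observed variable and confounder shift probability $\pi$, and each selector shift probability $1-(1-\pi)^3$. In both graphs, the four edges are then hit independently with probability $1-(1-\pi)^3$, so the laws agree.

Both graphs are arid, and their latent variables have distinct neighbor sets of size two. Hence Theorem 4.2(e) applies. ∎

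### Proof of Proposition 4.6

First consider $X_1\to X_2$ with a common confounder. We claim that the linear map

$$g\ \longmapsto\ \Big(\sum_z p(z)\,g(a\mid z)\,p_2(b\mid a,z)\Big)_{a,b},$$

defined on the span of the mechanisms of $X_1$, is generically onto $\mathbb R^{3\times3}$.

For a witness, let $z$ be uniform over the 27 maps from $\{0,1,2\}$ to itself, and let $X_2=z(X_1)$. Suppose $f(a,b)$ annihilates the image. Varying $g$ at a single $z$ shows that $f(a,z(a))$ does not depend on $a$. This holds for every $z$, so $f$ is constant, and hence zero. This proves the claim.

Now take pair 1. Apply the claim for each value of $x_0$, and use (2) and (G3). In both graphs this gives

$$L_1=L_Z=\{h:\mathbb E_Q[h\mid X_0]\text{ is constant}\},$$

a space of dimension 25. The space $L_0$ consists of all functions of $x_0$. The matrices $(p_1(a\mid x_0,z))_{x_0,z}$ generically have rank 3, so the space $\Gamma$ for $X_2$ contains all functions of $(x_0,x_1)$. By (4),

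$$L_2=\{h:\mathbb E_Q[h\mid X_0,X_1]\text{ is constant}\}.$$

In pair 2, the same reasoning shows that $L_1=L_Z$ is full and coincides with the space of one selector. In both graphs, $\mathcal L$ consists of the two selector spaces and the spaces

$$\{h(x_1,x_j):\mathbb E_Q[h\mid X_1]\text{ is constant}\},\qquad j=2,3.$$

Within each pair, $(P,\mathcal L)$ is thus generically the same function of $(Q,w)$. Here $Q$ lies in the manifold of all positive distributions for pair 1, and of those with $X_2\perp X_3\mid X_1$ for pair 2.

For the larger graph of pair 1 and both graphs of pair 2, the map $\theta\mapsto(Q,w)$ is onto, as mechanisms that ignore the confounder show. By Sard's theorem, almost every value is regular. Near a regular point the map is a projection in suitable coordinates. By Fubini's theorem, the image of any set of full measure therefore has full measure.

For the smaller graph of pair 1, $L_0+L_1$ contains all functions, so the map is generically a submersion. The image of a set of full measure then contains a set of positive measure.

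In each pair, any two parameter sets of full measure consequently contain parameters with the same $(P,\mathcal L)$. No procedure can be correct on both. ∎
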